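# A SHORT CONVERGENCE PROOF FOR A MESH-REFINING DESCENT ALGORITHM IN ELECTRICAL IMPEDANCE TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

*Carrillo and Gómez minimize the least squares functional of electrical impedance tomography by taking Wolfe steps on successively finer finite element meshes. We give a short, self-contained proof of their global convergence result: if each new iterate is tested against the preceding one, every accumulation point that is bounded away from zero is stationary for the continuous problem. The proof uses one energy inequality, one difference identity and a limit argument applied directly to the discrete Wolfe conditions, which need not be transferred to the continuous problem. The last step of their printed algorithm also accepts points without such a test. An example shows that global convergence can then fail.*

**Keywords** Electrical impedance tomography; Finite elements; Global convergence; Mesh refinement; Wolfe's conditions.

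**Mathematics Subject Classification** 65N21; 65K10; 65N30.

## 1. INTRODUCTION

In electrical impedance tomography one seeks the conductivity $\varepsilon$ of a body $\Omega$ from electrical measurements on its boundary $\Gamma$ (see [2]). Currents $\psi_1,\dots,\psi_N$ produce potentials satisfying

$$\operatorname{div}(\varepsilon\nabla u_i)=0\ \text{ in }\Omega,\qquad \varepsilon\,\partial_nu_i=\psi_i\ \text{ on }\Gamma. \tag{1}$$

The output least squares method minimizes the misfit $J(\varepsilon)$ between the traces of the $u_i$ and the measured voltages $\varphi_i$.

Carrillo and Gómez [3] search in finite element approximations $J_h$ and refine the mesh as the iteration proceeds. Their main conclusion is that accumulation points of the iterates are stationary for $J$. They first prove that discrete gradients converge [3, Lemma 1]. They then transfer Wolfe's conditions from $J_h$ to $J$ [3, Theorem 9] and apply a convergence theorem for multi-directional searches [3, Theorem 4]. Both theorems are quoted from Gómez and Romero [9].

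A related transfer, for Lipschitz gradients and uniformly bounded errors, is due to Xie, Byrd and Nocedal [14, Theorem 3.5]. The general theory of descent under mesh refinement is that of consistent approximations, due to Polak [11] and Pironneau and Polak [10]. Its algorithms use error bounds that are uniform on bounded sets, which fail here (see the Appendix). Convergence of discrete potentials with varying conductivity was proved, for the complete electrode model, by Gehre, Jin and Lu [8, Lemma 3.1].

Our simplification is to omit the transfer. Near a nonstationary point, convergence of gradients already prevents *discrete* Wolfe steps from being short, so all that is needed of $J$ is that it fall by a fixed fraction of the discrete decrease. This removes the auxiliary constants of the transfer and one of its three accuracy tests. We also treat the continuous problem as the case $h=0$. A single inequality then serves for both the differentiation of the functionals and the convergence of their gradients, with no Lagrangean and no intermediate Galerkin problems. The individual tools are classical and are credited where they occur.

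One restriction must be stated at the outset. Like the argument of [3], our main result (Theorem 11) concerns steps tested between consecutive iterates. Step 10 of the algorithm printed in [3, Section 7] accepts other points too. We do not prove global convergence for that version, because it is false (Proposition 15).

Section 2 contains the energy inequality and Section 3 the limit argument. Gradients are computed in Section 4 and shown to converge in Section 5. Section 6 treats the accuracy tests, Section 7 the algorithm, and Section 8 concludes. The counterexample occupies the Appendix and is not used in the proof.

### Hypotheses

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygonal domain, $\varphi_i\in L^2(\Gamma)$, and $\psi_i\in H^{-1/2}(\Gamma)$ has zero mean. This includes the setting of [3]. The triangulations $\tau_h$ are shape regular, with mesh size $h$.

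## 2. LEAST SQUARES FORMULATION AND DISCRETIZATION

The potentials are normalized by $\int_\Gamma u_i=\int_\Gamma\varphi_i$. After subtracting a constant from both functions, we may assume that these integrals vanish. We therefore work in the Hilbert space

$$V=\Big\{v\in H^1(\Omega):\int_\Gamma v=0\Big\},\qquad \|v\|_V=\|\nabla v\|_{L^2(\Omega)},$$

on which the trace is continuous. For $h>0$, let $V_h\subset V$ consist of the continuous functions that are affine on each triangle of $\tau_h$. **Put $V_0=V$.** From finite element theory we need only that $\operatorname{dist}(v,V_h)\to0$ as $h\to0$, for each $v\in V$ [6].

Conductivities range over the open set

$$U=\{\varepsilon\in L^\infty(\Omega):\operatorname{ess\,inf}\varepsilon>0\},$$

with the $L^\infty$ norm. Write $a_\varepsilon(u,v)=\int_\Omega\varepsilon\nabla u\cdot\nabla v$. For $\varepsilon\in U$ and $h\ge0$, the Lax–Milgram lemma defines states $u_{i,h}\in V_h$ and adjoint states $p_{i,h}\in V_h$ by

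$$a_\varepsilon(u_{i,h},v)=\int_\Gamma\psi_iv,\qquad a_\varepsilon(p_{i,h},v)=\int_\Gamma(\varphi_i-u_{i,h})v\qquad(v\in V_h). \tag{2}$$

The discrete and continuous functionals are

$$J_h(\varepsilon)=\frac12\sum_{i=1}^N\int_\Gamma|u_{i,h}-\varphi_i|^2,\qquad J=J_0.$$

The next proof is the usual argument for Strang's first lemma (see [6]).

**Lemma 1.** *Let $0\le h_n\to0$, $\varepsilon_n\to\varepsilon$ in $U$, and $f_n\to f$ in $V'$. Suppose that $z_n\in V_{h_n}$ solves $a_{\varepsilon_n}(z_n,\cdot)=f_n$ on $V_{h_n}$, and that $z\in V$ solves $a_\varepsilon(z,\cdot)=f$ on $V$. Then $z_n\to z$ in $V$. The same is true if all these problems are posed in one fixed space $V_h$.*

*Proof.* Choose $w_n\in V_{h_n}$ with $w_n\to z$. In the case of a fixed space, take $w_n=z$. Let $K>0$ be a common lower bound of the $\varepsilon_n$. For $v=z_n-w_n$,

$$K\|v\|_V^2\le a_{\varepsilon_n}(v,v)=(f_n-f)(v)+\int_\Omega(\varepsilon\nabla z-\varepsilon_n\nabla w_n)\cdot\nabla v.$$

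Hence

$$K\|z_n-w_n\|_V\le\|f_n-f\|_{V'}+\|\varepsilon\nabla z-\varepsilon_n\nabla w_n\|_{L^2}, \tag{3}$$

and the right side tends to zero. □

## 3. DESCENT ALGORITHM AND GLOBAL CONVERGENCE

In this section $U$ may be any open subset of a normed space $X$, and the $J_h$, with $J_0=J$, any differentiable functions on $U$. Gradients carry the norm of $X'$. Fix $\rho\in(0,1)$ and $0<\alpha<\beta<1$.

**Definition 2.** A vector $s\ne0$ is a *Wolfe step* for $F$ at $\varepsilon\in U$ if $\varepsilon+s\in U$ and

$$\langle\nabla F(\varepsilon),s\rangle\le-\rho\|\nabla F(\varepsilon)\|\,\|s\|, \tag{4}$$

$$F(\varepsilon+s)-F(\varepsilon)\le\alpha\langle\nabla F(\varepsilon),s\rangle, \tag{5}$$

$$\langle\nabla F(\varepsilon+s),s\rangle\ge\beta\langle\nabla F(\varepsilon),s\rangle. \tag{6}$$

These conditions persist if $\rho$ or $\alpha$ is lowered or $\beta$ is raised.

**Theorem 3.** *Let $J$ be bounded below, and assume that*

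$$0\le h_n\to0,\quad x_n\to x\text{ in }U\quad\Longrightarrow\quad\nabla J_{h_n}(x_n)\to\nabla J(x). \tag{7}$$

*Let $\varepsilon_l\in U$, $0\le h_l\to0$ and $\kappa>0$. Suppose that for each $l$ there is a Wolfe step $s_l$ for $J_{h_l}$ at $\varepsilon_l$ with*

$$J(\varepsilon_l)-J(\varepsilon_{l+1})\ge\kappa\,\big[J_{h_l}(\varepsilon_l)-J_{h_l}(\varepsilon_l+s_l)\big]. \tag{8}$$

*Then $\nabla J(\bar\varepsilon)=0$ at every accumulation point $\bar\varepsilon\in U$ of $\{\varepsilon_l\}$.*

*Proof.* Put $g_l=\nabla J_{h_l}(\varepsilon_l)$. By (8), (5) and (4),

$$J(\varepsilon_l)-J(\varepsilon_{l+1})\ge\kappa\alpha\rho\|g_l\|\,\|s_l\|.$$

Since $J$ is bounded below, $\|g_l\|\,\|s_l\|\to0$. Next subtract $\langle g_l,s_l\rangle$ from both sides of (6), use (4), and divide by $\|s_l\|$:

$$\|\nabla J_{h_l}(\varepsilon_l+s_l)-g_l\|\ge(1-\beta)\rho\|g_l\|. \tag{9}$$

Along a subsequence with $\varepsilon_l\to\bar\varepsilon$, (7) gives $g_l\to\nabla J(\bar\varepsilon)$. If this limit were nonzero, then $s_l\to0$. By (7) again, the left side of (9) would tend to zero, while the right side would not. □

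**Remark 4.** Take $J\in C^1$, $J_h=J$, $\kappa=1$ and $s_l=\varepsilon_{l+1}-\varepsilon_l$. This gives [3, Theorem 4], since it does not matter how many directions were added to form $s_l$.

The argument is Wolfe's [13], applied to a varying functional in the spirit of [11]. Condition (8) is the comparison of actual and predicted decrease familiar from trust region methods (see [4]). It is also classical that the next iterate need not itself satisfy all the line search conditions (compare [5]).

## 4. COMPUTATION OF GRADIENTS

We return to the setting of Section 2. A function $g\in L^1(\Omega)$ acts on $L^\infty(\Omega)$ by $\langle g,s\rangle=\int_\Omega gs$, with dual norm $\|g\|_{L^1}$. By the Cauchy–Schwarz inequality, the product $(u,p)\mapsto\nabla u\cdot\nabla p$ is continuous from $V\times V$ to $L^1(\Omega)$.

**Lemma 5.** *For every $h\ge0$, the functional $J_h$ is Fréchet differentiable on $U$, and*

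$$\nabla J_h(\varepsilon)=\sum_{i=1}^N\nabla u_{i,h}\cdot\nabla p_{i,h}. \tag{10}$$

*Proof.* It suffices to treat $N=1$, and we drop the indices on $u$ and $p$. Let $\tilde u$ be the state for $\varepsilon+s$. Define $q\in V_h$ by

$$a_\varepsilon(q,v)=\int_\Gamma\Big(\varphi-\frac{u+\tilde u}2\Big)v\qquad(v\in V_h).$$

Factoring a difference of squares and using $a_\varepsilon(u,q)=\int_\Gamma\psi q=a_{\varepsilon+s}(\tilde u,q)$, we get

$$J_h(\varepsilon+s)-J_h(\varepsilon)=a_\varepsilon(q,u-\tilde u)=\int_\Omega s\,\nabla\tilde u\cdot\nabla q. \tag{11}$$

As $s\to0$, Lemma 1 in the fixed space $V_h$ gives first $\tilde u\to u$ and then $q\to p$. Thus (11) equals $\int_\Omega s\,\nabla u\cdot\nabla p+o(\|s\|)$. □

**Remark 6.** Formula (11) is a variant of Alessandrini's identity [1]. For $h>0$, the function (10) is constant on each triangle $T$, and $|T|$ times that constant is the partial derivative of $J_h$ with respect to $\varepsilon|_T$. For piecewise constant steps, (4)–(6) are therefore exactly the discrete conditions of [3], which use the $\ell^\infty$ and $\ell^1$ norms.

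## 5. CONVERGENCE OF GRADIENTS

**Lemma 7.** *If $0\le h_n\to0$ and $\varepsilon_n\to\varepsilon$ in $U$, then*

$$J_{h_n}(\varepsilon_n)\to J(\varepsilon)\qquad\text{and}\qquad\nabla J_{h_n}(\varepsilon_n)\to\nabla J(\varepsilon)\ \text{ in }L^1(\Omega).$$

*Proof.* By Lemma 1 the states converge in $V$, so their traces converge in $L^2(\Gamma)$. This gives the first limit. It also shows that the right sides of the adjoint equations in (2) converge in $V'$. By Lemma 1 the adjoint states converge in $V$, and (10) gives the second limit. □

**Remark 8.** Lemma 7 contains [3, Lemma 1], and a constant sequence $\varepsilon_n$ gives [3, Lemma 7]. It follows that limits in $U$ of discrete stationary points, as $h\to0$, are stationary for $J$. The choice $h_n=0$ shows that $J\in C^1(U)$.

## 6. RELATIONS BETWEEN WOLFE'S CONDITIONS

Let $s$ be a Wolfe step for $J_h$ at $\varepsilon$. Write $G=\|\nabla J(\varepsilon)\|$ and $\Delta F=F(\varepsilon+s)-F(\varepsilon)$. The accuracy tests of [3], with tolerance $\xi>0$, are

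$$\|\nabla J(\varepsilon)-\nabla J_h(\varepsilon)\|\le\xi G, \tag{12}$$

$$|\Delta J-\Delta J_h|\le\xi G\|s\|, \tag{13}$$

$$\|\nabla J(\varepsilon+s)-\nabla J_h(\varepsilon+s)\|\le\xi G. \tag{14}$$

The first two already imply (8).

**Lemma 9.** *If (12) and (13) hold with $\xi<\alpha\rho/(1+\alpha\rho)$, then*

$$-\Delta J\ge\kappa\,(-\Delta J_h),\qquad\text{where }\ \kappa=1-\frac{\xi}{\alpha\rho(1-\xi)}>0.$$

*Proof.* By (5), (4) and (12), $-\Delta J_h\ge\alpha\rho(1-\xi)G\|s\|$. So the right side of (13) is at most $(1-\kappa)(-\Delta J_h)$. □

Nothing else from this section is needed for convergence. We add a proof of the transfer theorem of Gómez and Romero, with the constants of [3, Theorem 9], so that this statement is recovered as well.

**Theorem 10.** *Suppose that (12)–(14) hold with*

$$\xi<\min\Big\{\frac{\rho(1-\beta)}{2+\rho(1-\beta)},\ \frac{\rho\alpha}{1+\alpha(2+\rho)}\Big\}. \tag{15}$$

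*Then $s$ is a Wolfe step for $J$ at $\varepsilon$ with any parameters $\rho_1,\alpha_1,\beta_1$ such that*

$$\max\Big\{\frac{\rho(1+\beta)}{2+\rho(1-\beta)},\ \frac{\rho(1+\alpha)}{1+\alpha(2+\rho)}\Big\}<\rho_1<\rho-\xi(1+\rho), \tag{16}$$

$$0<\alpha_1<\alpha-\gamma(1+\alpha),\qquad\beta+\gamma(1+\beta)<\beta_1<1,\qquad\text{where }\gamma=\frac{\rho-\rho_1}{\rho_1(1+\rho)}.$$

*The three intervals are nonempty, and $\alpha_1<\beta_1$.*

*Proof.* The decreasing map $t\mapsto\rho-t(1+\rho)$ sends the two fractions in (15) to those in (16), so $\rho_1$ can be chosen. The lower bounds on $\rho_1$ rearrange to $\gamma<(1-\beta)/(1+\beta)$ and $\gamma<\alpha/(1+\alpha)$, so $\beta_1$ and $\alpha_1$ can be chosen. The upper bound rearranges to $\xi<\gamma\rho_1$. In particular $\gamma>0$, and $\alpha_1<\alpha<\beta<\beta_1$.

Put $D=-\langle\nabla J(\varepsilon),s\rangle$ and $e=\xi G\|s\|$. By (4) and (12),

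$$D\ge\rho(1-\xi)G\|s\|-e\ge\rho_1G\|s\|.$$

This is (4) for $J$, and it gives $e\le\gamma D$. Replacing $J_h$ by $J$ changes the increment and each pairing in (5) and (6) by at most $e$. Hence

$$\Delta J\le-\alpha D+(1+\alpha)e\le-\alpha_1D,\qquad\langle\nabla J(\varepsilon+s),s\rangle\ge-\beta D-(1+\beta)e\ge-\beta_1D.\quad\square$$

## 7. ALGORITHM

Fix any two triples $(\rho,\alpha,\beta)$ and $(\rho_1,\alpha_1,\beta_1)$ of Wolfe parameters, a number $\kappa_0\in(0,1)$, and a tolerance $0<\sigma_0<\alpha\rho/(1+\alpha\rho)$. Every choice allowed in [3] qualifies, because Step 3 there forces $\sigma_0<\alpha\rho/(1+\alpha(2+\rho))$.

Start with $\sigma=\sigma_0$, $l=0$, a mesh $\tau_h$, and a conductivity $\varepsilon_0\in U$ that is constant on its triangles.

1. If $\nabla J(\varepsilon_l)=0$, stop.
2. Halve $\sigma$. Refine the mesh, halving $h$ one or more times, until (12) holds at $\varepsilon_l$ with $\xi=\sigma$.
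3. From $\varepsilon_l$, take one or more piecewise constant Wolfe steps for $J_h$. Call the point reached $\varepsilon^*$, and put $s=\varepsilon^*-\varepsilon_l$.
4. The point $\varepsilon^*$ may be accepted if any one of the following holds:
   - **(a)** $s$ is a Wolfe step for $J$ at $\varepsilon_l$, with parameters $\rho_1,\alpha_1,\beta_1$;
   - **(b)** $s$ is a Wolfe step for $J_h$ at $\varepsilon_l$, and (13) holds there with $\xi=\sigma$;
   - **(c)** $J(\varepsilon_l)-J(\varepsilon^*)\ge\kappa_0\,[J_h(\varepsilon_l)-J_h(\varepsilon^*)]$.
5. On acceptance, set $\varepsilon_{l+1}=\varepsilon^*$, increase $l$, and return to Step 1. Otherwise take further steps in Step 3, or discard $\varepsilon^*$ and return to Step 2.

Rule (a) is the multi-directional rule of [3, Section 3 and Remark 13]. Rule (b) is that of [3, Theorem 9], with test (14) omitted. Rule (c) is an extra option that our proof allows.

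**Theorem 11.** *Step 2 always ends after finitely many refinements. If the algorithm produces an infinite sequence $\{\varepsilon_l\}$, then $J(\varepsilon_l)$ is nonincreasing, and every accumulation point in $U$ is stationary for $J$. In particular, if $\varepsilon_l\ge K>0$ for all $l$, every accumulation point in $L^\infty(\Omega)$ is stationary.*

*Proof.* Step 2 ends by Lemma 7, since $\nabla J(\varepsilon_l)\ne0$. Lemma 7 also gives (7), and $J\ge0$. It remains to verify (8). Let $h$ be the mesh size at which $\varepsilon_{l+1}$ is accepted.

- Under (a), take $h_l=0$, $s_l=s$ and $\kappa=1$.
- Under (b), take $h_l=h$ and $s_l=s$, and use Lemma 9 with $\xi=\sigma_0$.
- Under (c), take $h_l=h$, $\kappa=\kappa_0$, and let $s_l$ be the first step made in Step 3. The later steps do not increase $J_h$.

Clearly $h_l\to0$. Theorem 3 now applies with the smallest of the three values of $\kappa$ and the parameters $\min(\rho,\rho_1)$, $\min(\alpha,\alpha_1)$, $\max(\beta,\beta_1)$. Monotonicity follows from (8). □

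**Remark 12.** No bound on the number of steps in Step 3 is needed. As in [3], the result concerns the sequence produced. It does not assert that an acceptable step inside $U$ is always found, or that an accumulation point exists.

**Remark 13.** If $0<K\le\varepsilon_l\le\Lambda$ for all $l$, the conclusion extends to accumulation points in $L^1(\Omega)$. Pass to a subsequence converging almost everywhere. The right side of (3) still tends to zero, by dominated convergence, so Lemma 7 holds for such sequences. Adding steps $s_l\to0$ in $L^\infty$ preserves this kind of convergence, and the proof of Theorem 3 is unchanged. For the states alone, compare [8, Lemma 3.1].

**Remark 14.** Step 10 of [3] writes (13) with the search direction, whereas we use the whole step, as [3, Theorem 9] does. It also departs from rule (b) in two substantial ways. It accepts every point at which $\nabla J_h$ vanishes. After a failed test it moves the base point, so that only the last inner step is tested. In neither case is $J(\varepsilon_{l+1})$ compared with $J(\varepsilon_l)$, so [3, Theorem 4] does not apply. Requiring (c) in these two cases brings both under Theorem 11.

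Without that safeguard, the limit is still stationary whenever the *whole* sequence converges in $U$. Indeed, Lemma 7 then gives $J_{h_l}(\varepsilon_l)-J_{h_l}(\varepsilon_{l+1})\to0$. Hence $\|g_l\|\,\|s_l\|\to0$ for the first inner steps $s_l$, and the proof of Theorem 3 can be resumed at (9).

## 8. CONCLUSIONS AND FURTHER STUDY

Global convergence follows from the energy inequality (3), the identity (11) and the limit argument of Theorem 3. The only link required between a discrete search and the continuous problem is the decrease condition (8). Like the tests of [3], this condition involves $J$ itself. It would be useful to certify it by computable a posteriori error bounds.

## REFERENCES

1. G. Alessandrini (1988). Stable determination of conductivity by boundary measurements. *Appl. Anal.* 27:153–172.
2. L. Borcea (2002). Electrical impedance tomography. *Inverse Problems* 18:R99–R136.
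3. M. Carrillo and J. A. Gómez (2015). A globally convergent algorithm for a PDE-constrained optimization problem arising in electrical impedance tomography. *Numer. Funct. Anal. Optim.* 36:748–776.
4. R. G. Carter (1991). On the global convergence of trust region algorithms using inexact gradient information. *SIAM J. Numer. Anal.* 28:251–265.
5. B. Christianson (2009). Global convergence using de-linked Goldstein or Wolfe linesearch conditions. *Adv. Model. Optim.* 11:25–31.
6. P. G. Ciarlet (1978). *The Finite Element Method for Elliptic Problems*. North-Holland, Amsterdam.
7. R. S. Falk and J. E. Osborn (1994). Remarks on mixed finite element methods for problems with rough coefficients. *Math. Comp.* 62:1–19.
8. M. Gehre, B. Jin, and X. Lu (2014). An analysis of finite element approximation in electrical impedance tomography. *Inverse Problems* 30:045013. Numbering as in arXiv:1312.1390.
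9. J. A. Gómez and M. Romero (1998). Global convergence of a multidirectional algorithm for unconstrained optimal control problems. *Numer. Funct. Anal. Optim.* 19(9–10). Cited as quoted in [3].
10. O. Pironneau and E. Polak (2002). Consistent approximations and approximate functions and gradients in optimal control. *SIAM J. Control Optim.* 41:487–510.
11. E. Polak (1993). On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems. *Math. Programming* 62:385–414.
12. L. Rondi. Discrete approximation and regularisation for the inverse conductivity problem. arXiv:1702.03745.
13. P. Wolfe (1969). Convergence conditions for ascent methods. *SIAM Rev.* 11:226–235.
14. Y. Xie, R. H. Byrd, and J. Nocedal (2020). Analysis of the BFGS method with errors. *SIAM J. Optim.* 30:182–209. Numbering as in arXiv:1901.09063.

## APPENDIX

Finite elements are known to be inaccurate for rough coefficients [7]; see [12] for the interplay of discretization and regularization in the conductivity problem. We use this effect to show that the restriction in Remark 14 cannot simply be dropped. Step numbers below refer to [3, Section 7].

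**Proposition 15.** *There are exact, continuous, piecewise linear data on a square, admissible parameters, and admissible choices in Step 9, for which the algorithm printed in [3] has a nonstationary accumulation point. All iterates take values in $[1/3,2]$.*

The steps are chosen adversarially, and nothing is claimed about a particular quasi-Newton implementation.

*Proof.* **Data and meshes.** Let $\Omega=(-1,1)^2$, $N=1$, $u_0=xy$ and $\varphi=\psi=u_0|_\Gamma$. The function $u_0$ is harmonic and $\partial_nu_0=u_0$ on $\Gamma$, so the data are exact for $\varepsilon=1$. For a constant $c>1$, the state is $u_0/c$ and the adjoint state is $(c-1)u_0/c^2$. Thus

$$J(c)=\tfrac43(1-1/c)^2,\qquad\nabla J(c)=(c-1)c^{-3}(x^2+y^2). \tag{17}$$

For $h=2^{-m}\le1/4$, divide $\Omega$ into squares of side $h$. Cut each along the diagonal on which $|x|+|y|$ is constant. These meshes are nested.

Below, $C,d_1,d_2,d$ are positive absolute constants. For conductivities with values in $[1/3,2]$, (2) and (10) give

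$$\|\nabla J_h\|\le C\sqrt{J_h},\qquad J_h\le C\qquad(h\ge0). \tag{18}$$

Inequality (3) with $w_n=z$ shows that $\nabla J$ is Lipschitz on this set. With $w_n$ a nodal interpolant, it gives, for constants $c\in(1,2]$,

$$|J_h(c)-J(c)|+\|\nabla J_h(c)-\nabla J(c)\|\le Ch. \tag{19}$$

**Exact discrete minimizers.** In each square let $\theta_h=1$ on the half farther from the origin and $\theta_h=-1$ on the other half. Let $\chi_h=\theta_h$ where $|x|+|y|<1$, and $\chi_h=0$ elsewhere. Both functions tend to zero weakly-$*$ as $h\to0$. Put

$$\mu_{h,t}=1-\tfrac h3\theta_h+t\chi_h,\qquad0\le t\le\tfrac12.$$

For affine $u,v$ on a mesh triangle $T$, we have $\int_T\nabla u\cdot\nabla v=\frac12\sum_e\delta_eu\,\delta_ev$, where $\delta_e$ is the difference along a leg $e$. In the form $a_{\mu_{h,t}}$, each interior leg off the axes therefore has weight $1$, and each boundary leg has weight $\frac12(1-h/3)$. Along the axes $u_0$ vanishes.

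Test the interpolant of $u_0$ against the hat function $v$ at a node $P$. The result is $0$ if $P$ is interior, $(h-h^2/3)u_0(P)$ if $P$ is a corner, and $hu_0(P)$ otherwise. In each case this equals $\int_\Gamma\psi v$. So the interpolant is the discrete state. Its trace is $\varphi$, whence

$$J_h(\mu_{h,t})=0,\qquad\nabla J_h(\mu_{h,t})=0. \tag{20}$$

**The continuous functional detects the oscillation.** On each mesh square in $[\frac14,\frac12]^2$, with lower left corner $P$, put $b=h\,b_0((\cdot-P)/h)$, where $b_0=x(1-x)y(1-y)$. Put $b=0$ elsewhere. Then $\|b\|_V\le C$. Integration by parts on the halves of these $(4h)^{-2}$ squares gives

$$-\int_\Omega\chi_h\nabla u_0\cdot\nabla b=\sqrt2\sum\int_{\text{diagonal}}(x+y)\,b\ \ge d_1.$$

Let $u$ be the continuous state for $\varepsilon=1+\chi_h/2$. Dirichlet's principle, $\int_\Gamma\psi u\ge2\int_\Gamma\psi v-a_\varepsilon(v,v)$, with $v=u_0+rb$ and $r>0$, yields

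$$\int_\Gamma\psi(u-\varphi)\ge d_1r-Cr^2-\tfrac12\int_\Omega\chi_h|\nabla u_0|^2.$$

Fix $r$ small. The last term tends to zero, so $F(t)=J(1+t\chi_h)$ satisfies $F(1/2)\ge d_2$ for small $h$. Also $F(0)=0$ and $F'\le C$.

Let $M$ be the maximum of $tF'(t)$ on $[0,\frac12]$, attained at $t_h$. Then $F'(t)\le\min(C,M/t)\le\sqrt{CM/t}$, and integration gives $d_2\le\sqrt{2CM}$. Put $\mu_h=\mu_{h,t_h}$. Since $\nabla J$ is bounded and Lipschitz, for small $h$ we obtain

$$\langle\nabla J(\mu_h),\mu_h-1\rangle\ge M-Ch\ge d. \tag{21}$$

**A cycle.** Take $\beta=3/4$. Choose the following sufficiently small, in this order: a number $\delta>0$; then $\alpha$ and $\rho$; then $\sigma_0$; then the initial mesh size $h_0$. Start at the constant $1+2\delta$ and use the three moves below. In each, the step length is $\lambda_k=1$ and the step satisfies $\|s\|\le1$.

*(i) From $c\in\{1+\delta,1+2\delta\}$ to $\mu_h$, on the current mesh $h$.* Since $\mu_h\to1$ weakly-$*$, (17) and (19) give

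$$\langle\nabla J_h(c),\mu_h-c\rangle\to-(c-1)\|\nabla J(c)\|<0,\qquad J_h(c)\to J(c)>0.$$

Together with (20), this gives (4)–(6) for small $\alpha,\rho,h_0$. Step 10 accepts $\mu_h$ because its discrete gradient vanishes.

*(ii) From $\mu_h$ to $c=1+2\delta$, on the next mesh $h'$.* Put $g=\nabla J_{h'}(\mu_h)$ and $s=c-\mu_h$. The test of Step 8 and (21) give

$$\langle g,s\rangle\le-d+C(\delta+\sigma_0)\le-d/2.$$

Since $\|g\|\le C$, (4) holds for small $\rho$. By (18), $J_{h'}(\mu_h)\ge(d/2C)^2$, whereas $J_{h'}(c)\le C(\delta^2+h')$. So (5) holds for small $\delta,\alpha,h_0$. Finally, $\langle\nabla J_{h'}(c),s\rangle\to2\delta\|\nabla J(c)\|>0$ as $h\to0$, which gives (6). If Step 10 accepts $c$, return to (i). Otherwise Step 9 is repeated from $c$, and we use (iii).

*(iii) From $1+2\delta$ to $1+\delta$, on the same mesh $h'$.* By (17), this step satisfies (4)–(6) strictly for $J$ when $\delta$ and $\alpha$ are small, since the ratio of the two gradients tends to $1/2<\beta$. By (19), it is also a Wolfe step for $J_{h'}$. At outer iteration $k$, both errors tested in Step 10 are at most $Ch'\le Ch_02^{-k}$. Both tolerances are at least $\sigma_02^{-k}\delta\|\nabla J(1+2\delta)\|$. For small $h_0$ the point is therefore accepted, and we return to (i).

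By (17) and (21), no iterate is stationary, so the algorithm never stops. Every second iterate equals $1+\delta$ or $1+2\delta$. One of these two nonstationary constants is therefore an accumulation point. □
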